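# Sharp Moment Conditions for Hermite Series Estimates of the Derivatives of a Density

Claude

*Autonomous unpublished manuscript*

Two Hermite series estimates of the $p$th derivative of a probability density, $p\ge1$, are compared. Walter's differentiates an estimate of the density, while that of Greblicki and Pawlak estimates the coefficients of the derivative. The density is assumed only to have $r>p$ square integrable derivatives and a moment of order $s>0$. For a nonrandom number of terms, the maximal mean integrated square error of each estimate is found up to constant factors. Each attains the usual rate $n^{-2(r-p)/(2r+1)}$ if and only if $s\ge r+1/2$. Walter's estimate is the slower exactly when $s<(2r+1)(6p-1)/(12p+6)$, and it is inconsistent for some density exactly when $s<\min\{p-1/6,\,(2p-1)(2r+1)/(4r-2)\}$. For the third derivative of the Cauchy density it is inconsistent however the number of terms is chosen, even from the data. For $s<r+1/2$ we also determine, within a factor $\log^2 n$, the best rate obtainable by transforming each empirical coefficient of the derivative separately. It is faster than truncation, and slower than the usual rate, by powers of $n$.

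*AMS subject classification:* Primary 62G07; secondary 42C10.

*Key words and phrases:* Hermite series, density derivative, lower bound, heavy tails, thresholding.

## I. Introduction

For kernel estimates, differentiating an estimate of a density and estimating the derivative directly are the same operation. For Hermite series they are different. We determine when the difference matters, which moment each method needs, and how far the better method can be improved by shrinking its coefficients.

Let $h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$, $k\ge0$, be the Hermite functions. Let $X,X_1,\dots,X_n$ be independent with density $f$. Throughout, $p\ge1$ and $f^{(p)}\in L_2$. The coefficients $b_k=\int fh_k$ and $a_k=\int f^{(p)}h_k$ have the unbiased estimates

$$\hat b_k=\frac1n\sum_{i=1}^nh_k(X_i),\qquad \hat a_k=\frac{(-1)^p}n\sum_{i=1}^nh_k^{(p)}(X_i).$$

The estimates of $f^{(p)}$ due to Walter [18] and to Greblicki and Pawlak [11] are, respectively,

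$$\tilde f_N=\sum_{k=0}^N\hat b_kh_k^{(p)},\qquad \hat f_N=\sum_{k=0}^N\hat a_kh_k .$$

Assuming $(x-d/dx)^rf\in L_2$ and $E|X|^{2/3}<\infty$, Greblicki and Pawlak proved that the mean integrated square error of $\hat f_N$ is $O(n^{-2(r-p)/(2r+1)})$. They attributed the improvement on Walter's rate to the new estimate. Comte, Duval and Sacko [7] showed that this rate is minimax on Sobolev–Hermite balls and compared the two methods there. See also [3] for $p=0$, [8] for regression, and [15] for recovery from inexact coefficients.

Sobolev–Hermite balls are defined by the decay of $b_k$, which ties the tails of $f$ to its smoothness. On them the two estimates have the same rate (Remark 2). We separate the two assumptions. For an integer $r\ge p$ and $s>0$, let $\mathcal D$ be the class of densities with

$$\|f^{(r)}\|\le L,\qquad E|X|^s\le L,$$

where $\|\cdot\|$ is the $L_2$ norm. We take $L$ so large that the standard normal density $f_0$ satisfies both inequalities strictly. For $r>p$, kernel estimates attain the rate $n^{-2(r-p)/(2r+1)}$ on $\mathcal D$ for every $s$.

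Theorem 1 gives the exact moment needed for consistency of $\tilde f_N$ with nonrandom $N$. Theorem 2 does the same for data-dependent $N$, provided $r\ge3(p-1)$. Theorem 3 gives the maximal errors of both estimates. Theorem 4 gives a lower bound for all estimates of the form $\sum_k\eta_k(\hat a_k)h_k$, and shows that thresholding attains it up to logarithms. For $p=1$, $r=2$, $s=1$, the rates of the maximal error are as follows.

| Estimate | Rate |
|---|---|
| Walter, best nonrandom $N$ | $n^{-1/10}$ |
| Greblicki–Pawlak, best nonrandom $N$ | $n^{-4/19}$ |
| Best $\sum_k\eta_k(\hat a_k)h_k$, up to logarithms | $n^{-8/29}$ |
| Kernel | $n^{-2/5}$ |

We know of no earlier lower bounds for these Hermite estimates on $\mathcal D$. Several ingredients have precedents in approximation theory. Canuto and Quarteroni [6] studied the loss caused by differentiating Legendre and Chebyshev projections. Boyd [4] treated Hermite coefficients of slowly decreasing functions. Localization inequalities like (11) below appear in [12, 13].

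The letters $C,c$ denote positive constants depending only on $p,r,s,L$ and, in statements about a single density, on that density. We write $u\asymp v$ if $cv\le u\le Cv$.

## II. Hermite Coefficients

Put $\lambda_k=2k+1$ and $\mathcal H=-d^2/dx^2+x^2$, and let $\mathcal F$ be the unitary Fourier transform. Then $\mathcal Hh_k=\lambda_kh_k$, $\mathcal Fh_k=(-i)^kh_k$, and

$$h_k'=(k/2)^{1/2}h_{k-1}-((k+1)/2)^{1/2}h_{k+1}.\tag1$$

We use two classical estimates. For all $k$ and $x$,

$$|h_k(x)|\le Cw_k(x)^{-1/2},\qquad w_k(x)=(\lambda_k^{1/3}+|x^2-\lambda_k|)^{1/2}\tag2$$

(see [1] and [17, Lemma 1.5.1]). Uniformly on $[-1,1]$, as $k\to\infty$,

$$h_k^{(j)}(x)=(2/\pi)^{1/2}\lambda_k^{j/2-1/4}\{\cos(\lambda_k^{1/2}x-(k-j)\pi/2)+o(1)\}.\tag3$$

For $j=0$ this is in [16, Section 8.22], and (1) extends it to every fixed $j$.

Iterating (1) gives

$$h_k^{(p)}=\sum_{|l-k|\le p}d_{kl}h_l,\qquad |d_{kl}|\le C\lambda_k^{p/2}.\tag4$$

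Here $d_{kl}=(-1)^pd_{lk}$, $d_{kl}=0$ unless $l-k-p$ is even, and $|d_{k,k\pm p}|\asymp k^{p/2}$ for $k\ge p$. Thus $\hat a_k=\sum_ld_{lk}\hat b_l$, whereas the $k$th coefficient of $\tilde f_N$ is $\sum_{l\le N}d_{lk}\hat b_l$. The two agree for $k\le N-p$. For $N\ge p$ we obtain

$$\|\tilde f_N-\hat f_N\|^2\le CN^p\sum_{|l-N|\le p}\hat b_l^2.\tag5$$

The coefficient of $\tilde f_N$ with index $N+1-p$ has bias $-d_{N+1,N+1-p}b_{N+1}$. Hence

$$E\|\tilde f_N-f^{(p)}\|^2\ge cN^pb_{N+1}^2.\tag6$$

**Lemma 1.** *(a) We have $|h_k'|\le Cw_k^{1/2}$, and $\|h_k^{(j)}\|_\infty\le C\lambda_k^{j/2-1/4}$ for $1\le j\le p+1$.*

*(b) Suppose $f\ge c_0>0$ on $[-1,1]$. For large $k$, the variable $Y=(-1)^p\lambda_k^{1/4-p/2}h_k^{(p)}(X)$ has a density which is at least $cc_0$ on $[-1/2,1/2]$.*

*Proof.* Write $w=w_k(x)$. Since $w\ge1$ and $x^2\le2w^6$, we have $w_k(t)\asymp w$ for $|t-x|\le1/(8w)$. On this interval $|h_k|\le Cw^{-1/2}$ and $|h_k''|=|t^2-\lambda_k||h_k|\le Cw^{3/2}$. Taylor's formula gives $|h_k'(x)|\le Cw^{1/2}$. The maximum of $|h_k'|$ occurs at a zero of $h_k''$, hence at a point with $x^2\le\lambda_k$. This proves (a) for $j=1$, and (1) gives the other cases.

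Regard $Y$ as a function of $x$. By (3), on $[-1,1]$ it takes every value of $[-1/2,1/2]$ at least $c\lambda_k^{1/2}$ times. By (a), $|Y'|\le C\lambda_k^{1/2}$. Its density at $t$ is $\sum_{Y(x)=t}f(x)/|Y'(x)|$, which proves (b). ∎

In particular, for every density,

$$\operatorname{var}\hat a_k\le C\lambda_k^{p-1/2}/n.\tag7$$

Under the assumption of (b), the reverse inequality holds for large $k$ with another constant.

For $T\ge1$ put $\|g\|_T^2=\int_{|\omega|>T/2}|\mathcal Fg|^2$, so that $\|g\|_T\le(2/T)^j\|g^{(j)}\|_T$. Parseval's identity and (2) give

$$|\langle g,h_k\rangle|\le CT^{-1/2}\|\mathcal Fg\|_1+\|g\|_T\qquad(\lambda_k\ge T^2).\tag8$$

We next consider narrow bumps. Let $\kappa\ne0$ be a fixed smooth function supported in $[-1,1]$. For $\xi\ge1$ put

$$\kappa_y(x)=\xi\kappa(\xi(x-y)),\qquad \Delta=\max\{\xi^2,T/\xi\}.$$

Let $A=\kappa_y^{(j)}$, where $j\in\{0,p\}$. Then $\|A\|\asymp\xi^{j+1/2}$, and $|x^2-y^2|\le2|y|/\xi+1$ on the support of $A$. Therefore

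$$\sum_k(\lambda_k-y^2)^2\langle A,h_k\rangle^2=\|(\mathcal H-y^2)A\|^2\le C(\xi^2+|y|/\xi)^2\|A\|^2.\tag9$$

For $|y|\le4T$ the right side is at most $C_0^2\Delta^2\|A\|^2$, with a constant $C_0\ge2$. By Chebyshev's inequality, the indices in the window

$$W(y)=\{k:|\lambda_k-y^2|<2C_0\Delta\}$$

then carry at least three quarters of $\|A\|^2$. Moreover, by (8),

$$|\langle A,h_k\rangle|\le C\xi^{j+1}T^{-1/2}\qquad(\xi\le T,\ \lambda_k\ge T^2).\tag{10}$$

**Lemma 2.** *Let $r\ge p$, $\|f^{(r)}\|\le L$, $T\ge1$ and $\mu=P\{|X|\ge T/4\}$. There are numbers $\varepsilon_T\le C$, tending to zero as $T\to\infty$ for each fixed $f$, with the following properties.*

*(a) $\sum_{\lambda_k\ge T^2}a_k^2\le C\big(T^{-2(r-p)}+\mu^{4(r-p)/(2r+1)}\big)$.*

*(b) If $\lambda_k\ge T^2$, then*
$$|b_k|\le C\varepsilon_TT^{-r}+C\min\{T^{-1/6}\mu,\ T^{-1/2}\mu^{(2r-1)/(2r+1)}\}.$$

*(c) Let $j\in\{0,p\}$ and $1\le\xi\le T$. On the block $T^2\le\lambda_k<4T^2$ one can write $\langle f^{(j)},h_k\rangle=u_k+v_k$, where*
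$$\Big(\sum u_k^2\Big)^{1/2}\le C\varepsilon_T\xi^{j-r},\qquad \sum|v_k|\le C\mu\,\xi^{j+1/2}\Delta^{1/2}.$$

*Proof.* Let $Q$ be the projection onto the span of the $h_k$ with $\lambda_k\ge T^2$. Let $\chi$ be smooth and supported in $[-1/2,1/2]$, and put $\chi_T(x)=\chi(x/T)$. We first show that, for $u\in L_2$,

$$\|Q(\chi_Tu)\|\le C\|u\|_T+CT^{-r-1}\|u\|.\tag{11}$$

Let $\lambda_k\ge T^2$ and $|\omega|\le T/2$. On $[-T/2,T/2]$ the function $q=x^2+\omega^2-\lambda_k$ is at most $-\lambda_k/2$. For smooth $v$ supported there, $(\mathcal H-\lambda_k)(e^{i\omega x}v/q)$ is orthogonal to $h_k$. Consequently,

$$\int ve^{i\omega x}h_k=\int(Rv)e^{i\omega x}h_k,\qquad Rv=2i\omega(v/q)'+(v/q)''.$$

If $v^{(l)}=O(T^{-l})$ for all $l$, then $(Rv)^{(l)}=O(\lambda_k^{-1}T^{-l})$ for all $l$. Iteration gives $\int\chi_Te^{i\omega x}h_k=O(\lambda_k^{-m})$ for every $m$, uniformly in $\omega$ and $T$. Integrating against $\mathcal Fu$ over $|\omega|\le T/2$ and summing squares over $k$, we obtain the second term in (11). The remaining frequencies contribute at most the first term.

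Now take $0\le\chi\le1$ with $\chi=1$ on $[-1/4,1/4]$, and put

$$g=(1-\chi_T)f,\qquad \varepsilon_T=\|f^{(r)}\|_T+\|g^{(r)}\|+T^{-1}.$$

Since $\mathcal Ff$ is bounded, $\|f^{(l)}\|\le C$ for $l\le r$. By Leibniz's rule, $\varepsilon_T$ is bounded and tends to zero. Applying (11) to $\chi$ and its derivatives gives

$$\|Q(\chi_Tf)^{(j)}\|\le C\varepsilon_TT^{j-r}.$$

This accounts for $\chi_Tf$ in all three assertions.

It remains to treat $g$, for which $\|g\|_1\le\mu$. We may assume $\mu>0$. Use $|\mathcal Fg|\le\mu$ for $|\omega|\le\mu^{-2/(2r+1)}$, and $\|g^{(r)}\|\le C$ for the other frequencies. This yields

$$\|g^{(p)}\|\le C\mu^{2(r-p)/(2r+1)},\qquad \|\mathcal Fg\|_1\le C\mu^{(2r-1)/(2r+1)}.$$

The first inequality proves (a). The second, together with (8), gives one bound in (b). The other bound follows from $\|h_k\|_\infty\le CT^{-1/6}$.

For (c), choose $\kappa$ with integral one and vanishing moments of orders $1,\dots,r$. By Plancherel's theorem, $g^{(j)}$ differs from $\int g(y)\kappa_y^{(j)}dy$ by at most $C\xi^{j-r}\|g^{(r)}\|$ in norm. Let $v_k$ be the coefficients of this integral. It suffices to show that, for $A=\kappa_y^{(j)}$ and every $y$,

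$$\sum_{T^2\le\lambda_k<4T^2}|\langle A,h_k\rangle|\le C\Delta^{1/2}\|A\|.$$

For $|y|\le4T$, apply (9) and the Cauchy–Schwarz inequality with weights $1+(\lambda_k-y^2)^2/\Delta^2$, as in Carlson's inequality. The reciprocals of these weights sum to at most $C\Delta$. For $|y|>4T$ we have $|\lambda_k-y^2|\ge3y^2/4$ on the block. By (9), the sum is then at most $CTy^{-2}(\xi^2+|y|/\xi)\|A\|\le C\xi\|A\|$. ∎

For the lower bounds, fix a smooth density $\psi$ supported in $[-1,1]$. There is $\varepsilon_0\in(0,1/2]$ such that

$$\Big(1-\int g\Big)f_0+g\in\mathcal D\quad\text{if } g\ge0\text{ and }\|g^{(r)}\|+\int(1+|x|^s)g\le\varepsilon_0.\tag{12}$$

Since $f_0$ is a multiple of $h_0$, it contributes nothing to $a_k$ or $b_k$ for $k>p$. Define

$$\sigma=\frac{2s}{2r+1},\qquad \alpha=(r-p)\min\{\sigma,1\},\qquad \beta=s-p+\frac12-\min\Big\{\sigma,\frac13\Big\}.$$

**Lemma 3.** *Let $r\ge p$. For every large $N$ there is $f\in\mathcal D$ with $N^pb_{N+1}^2\ge cN^{-\beta}$.*

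*Proof.* Let $T^2=\lambda_N$ and $\xi=T^{\min\{\sigma,1/3\}}$, so that $\Delta=T/\xi$. Put $e_k(y)=\langle\psi_y,h_k\rangle$ and $\Phi(y)=\sum_{k\le N}e_k(y)^2$. The functions $e_k$ satisfy (1). As in the familiar formula for $(\sum_{k\le N}h_k^2)'$, the derivative telescopes:

$$\Phi'=-(2N+2)^{1/2}e_Ne_{N+1}.$$

Let $y_\pm=(T^2\pm2C_0\Delta)^{1/2}$. The window $W(y_-)$ lies in $\{k\le N\}$, and $W(y_+)$ lies in $\{k>N\}$. Hence $\Phi(y_-)-\Phi(y_+)\ge\xi\|\psi\|^2/2$, while $y_+-y_-\le C/\xi$. By the mean value theorem, $|e_Ne_{N+1}|\ge c\xi^2/T$ at some $y\in[y_-,y_+]$. Applying (10) to $e_N$, we get

$$|e_{N+1}(y)|\ge c\xi T^{-1/2}.$$

Since $\xi^{r+1/2}\le T^s$, the function $g=\varepsilon T^{-s}\psi_y$ satisfies (12) for a small fixed $\varepsilon$. The resulting density has $T^p|b_{N+1}|\ge cT^{-\beta}$. ∎

## III. Consistency

We start with a nonrandom sequence $N=N(n)$. Let

$$s_0=\min\Big\{p-\frac16,\ \frac{(2p-1)(2r+1)}{4r-2}\Big\}.$$

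Then $\beta<0$ if and only if $s<s_0$.

**Theorem 1.** *Let $r\ge p\ge1$.*

*(i) Let $f^{(r)}\in L_2$, $N\to\infty$ and $N^{p+1/2}/n\to0$. Then $E\|\hat f_N-f^{(p)}\|^2\to0$. If also $E|X|^{s_0}<\infty$, then $E\|\tilde f_N-f^{(p)}\|^2\to0$.*

*(ii) Let $0<s<s_0$. For every nonrandom sequence $N\to\infty$ there is $f\in\mathcal D$ with*
$$\limsup_{n\to\infty}E\|\tilde f_N-f^{(p)}\|^2=\infty.$$

*Proof.* By (7),

$$E\|\hat f_N-f^{(p)}\|^2\le CN^{p+1/2}/n+\sum_{k>N}a_k^2,\tag{13}$$

which tends to zero. By (5) and $\operatorname{var}\hat b_l\le C/n$,

$$E\|\tilde f_N-\hat f_N\|^2\le CN^p/n+CN^p\sum_{|l-N|\le p}b_l^2.\tag{14}$$

Apply Lemma 2(b) with $T^2=\lambda_k$. If $E|X|^{s_0}<\infty$, then $\mu=o(T^{-s_0})$, so one of the terms in the minimum is $o(T^{-p})$. Thus $k^{p/2}b_k\to0$, and (i) follows.

For (ii), note that $\mathcal D$ is convex and closed in $L_1$, and that each $b_k$ is a continuous linear functional on $L_1$. Suppose that $\sup_nN^{p/2}|b_{N+1}|$ is finite for every $f\in\mathcal D$. By Baire's theorem it is bounded on a relative ball about some $f_1\in\mathcal D$. For a fixed small $t>0$, that ball contains $(1-t)f_1+tf$ for all $f\in\mathcal D$. The supremum is therefore bounded on $\mathcal D$, which contradicts Lemma 3 because $\beta<0$. Now apply (6). ∎

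For example, if $p=1$, the moment of order $2/3$ assumed in [11] guarantees consistency of Walter's estimate exactly when $r\ge4$.

One may try to choose $N$ from the data so as to avoid the large coefficients. This lowers the required moment, but for $p\ge2$ it does not remove it.

**Theorem 2.** *(i) Let $f^{(r)}\in L_2$ with $r\ge\max\{p,3(p-1)\}$. If $p\ge2$, assume $E|X|^{p-3/2}<\infty$. Let $M\to\infty$ and $M^{p+1/2}/n\to0$, and let $\hat N$ minimize $\sum_{|l-N|\le p}\hat b_l^2$ over $M\le N\le2M$. Then*
$$E\|\tilde f_{\hat N}-f^{(p)}\|^2\to0.$$

*(ii) Let $p\ge2$, and let $f$ be proportional to $(1+x^2)^{-\gamma/2}$, where $1<\gamma\le p-1/2$. Then there is $\delta>0$ such that*
$$P\Big\{\inf_{N\ge0}\|\tilde f_N-f^{(p)}\|\ge\delta\Big\}\to1.$$

*Remark 1.* Part (ii) covers the Cauchy density for every $p\ge3$. For $\gamma=p-1/2$, all derivatives of $f$ are in $L_2$ and all moments of order below $p-3/2$ are finite. The moment in (i) is therefore sharp. We do not determine the corresponding threshold for $r<3(p-1)$.

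*Proof of Theorem 2.* (i) Put $T^2=\lambda_{M-p}$. For large $M$, the indices $M-p,\dots,2M+p$ lie in the block of Lemma 2(c). With $j=0$ and $\xi=T^{1/3}$, that lemma bounds the sum of $|b_k|$ over the block by $C(\varepsilon_TT^{1-r/3}+\mu T^{1/2})$. By averaging, some nonrandom $N^*\in[M,2M]$ satisfies

$$T^p\sum_{|l-N^*|\le p}|b_l|\le C(\varepsilon_TT^{p-1-r/3}+\mu T^{p-3/2})\to0.$$

The definition of $\hat N$ and (5) give

$$E\|\tilde f_{\hat N}-\hat f_{\hat N}\|^2\le CM^p\sum_{|l-N^*|\le p}E\hat b_l^2\to0.$$

Finally, $\|\hat f_{\hat N}-f^{(p)}\|^2\le\sum_{k\le2M}(\hat a_k-a_k)^2+\sum_{k>M}a_k^2$. The mean of the right side tends to zero by (7).

(ii) We have $f(x)=C\int_0^\infty t^{\gamma/2-1}e^{-t(1+x^2)/2}dt$. The generating function of the Hermite polynomials gives

$$\int e^{-tx^2/2}h_{2m}(x)\,dx=\Big(\frac{2\pi}{1+t}\Big)^{1/2}|h_{2m}(0)|\Big(\frac{1-t}{1+t}\Big)^m,$$

and $|h_{2m}(0)|\asymp m^{-1/4}$. In the resulting integral for $b_{2m}/|h_{2m}(0)|$, the integrand is positive for $t<1$, and $t<1/m$ contributes at least $cm^{-\gamma/2}$. For $t>1$ the last factor is at most $e^{-m/t}$ in modulus. Since $t/4+m/t\ge\sqrt m$, this range contributes $O(e^{-\sqrt m})$. Thus, for large even $l$,

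$$b_l\ge cl^{-1/4-\gamma/2}\ge cl^{-p/2}.$$

Choose $\delta_1>0$ and $N_0$ so that $|d_{l,l+p}b_l|\ge3\delta_1$ and $|a_{l+p}|\le\delta_1$ for all even $l\ge N_0$. Put $N_1=\lfloor n^{1/p}\rfloor$. We consider three ranges of $N$.

If $N\le N_0$, then $\tilde f_N$ lies in the span of $h_0,\dots,h_{N_0+p}$. This space is at a positive distance from $f^{(p)}$.

If $N_0<N\le N_1$, let $l$ be the even one of $N-1,N$. The coefficient of $h_{l+p}$ in $\tilde f_N$ is $d_{l,l+p}\hat b_l$. By (2) and Hoeffding's inequality, with probability tending to one,

$$\max_{l\le N_1}|d_{l,l+p}(\hat b_l-b_l)|\le CN_1^{p/2-1/12}(n^{-1}\log n)^{1/2}=o(1).$$

On this event, for large $n$, the error is at least $\delta_1$ throughout the range.

If $N>N_1$, the squared error is at least $Z=\sum_{k\le N_1-p}(\hat a_k-a_k)^2$. Write $Z=|n^{-1}\sum_iV_i|^2$, where the $V_i$ are independent centred vectors with covariance matrix $\Sigma$. Lemma 1 gives $|V_i|^2\le CN_1^{p+1/2}$ and $\operatorname{tr}\Sigma\asymp N_1^{p+1/2}$. Since $f$ is bounded, (4) shows that the eigenvalues of $\Sigma$ are at most $CN_1^p$. Hence $EZ\asymp N_1^{1/2}$ and

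$$\operatorname{var}Z\le n^{-3}E|V_1|^4+2n^{-2}\operatorname{tr}\Sigma^2\le C(n^{-1}+N_1^{-1/2})(EZ)^2.$$

Therefore $Z\to\infty$ in probability. ∎

## IV. Mean Integrated Square Error

**Theorem 3.** *Let $r>p\ge1$ and $s>0$. For all $n$ and all sufficiently large nonrandom $N$,*

$$\sup_{f\in\mathcal D}E\|\hat f_N-f^{(p)}\|^2\asymp\frac{N^{p+1/2}}n+N^{-\alpha},$$

$$\sup_{f\in\mathcal D}E\|\tilde f_N-f^{(p)}\|^2\asymp\frac{N^{p+1/2}}n+N^{-\alpha}+N^{-\beta}.$$

*With the best nonrandom $N$, the first quantity is of order $n^{-2\alpha/(2\alpha+2p+1)}$. If $\beta>0$, the same holds for the second with $\min\{\alpha,\beta\}$ in place of $\alpha$. If $\beta\le0$, the second stays bounded away from zero.*

*Proof.* On $\mathcal D$ we have $\mu\le CT^{-s}$. Lemma 2(a) and (b) give

$$\sum_{k>N}a_k^2\le CN^{-\alpha},\qquad k^pb_k^2\le C(k^{p-r}+k^{-\beta}).$$

The upper bounds follow from (13) and (14).

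For the lower bounds it suffices to obtain each term from some density. Both estimates have the coefficients $\hat a_k$ for $k\le N-p$. The reverse of (7), with $f=f_0$, therefore gives $N^{p+1/2}/n$. The term $N^{-\beta}$ comes from (6) and Lemma 3.

To obtain $N^{-\alpha}$, put $T^2=\lambda_{N+p}$. Both estimates lie in the span $S$ of $h_0,\dots,h_{N+p}$. For $u\in S$,

$$\|u'\|^2+\|xu\|^2\le T^2\|u\|^2,\qquad \|u\|_\infty^2\le\|u\|\,\|u'\|\le T\|u\|^2.$$

Hence $\int_Iu^2\le\|u\|^2/4$ if the interval $I$ lies in $[2T,\infty)$ or has length at most $1/(4T)$. Projection onto $S$ thus at least halves the norm of a function supported in such an interval.

Take $\xi=T^\sigma$, $y=3T$ if $\sigma\le1$, and $\xi=8T$, $y=0$ otherwise. Then $g=\varepsilon\xi^{-r-1/2}\psi_y$ is supported in such an interval and satisfies (12) for a small fixed $\varepsilon$. For the resulting density, the distance from $f^{(p)}$ to $S$ is at least $c\xi^{p-r}\ge cT^{-\alpha}$.

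The same argument shows that bounded values of $N$ leave a maximal error bounded away from zero. Minimizing over $N$ gives the remaining assertions. ∎

Each estimate thus attains the rate of [11] on $\mathcal D$ if and only if $s\ge r+1/2$. Comparing the exponents, we find

$$\beta<\alpha\iff s<\frac{(2r+1)(6p-1)}{12p+6}.$$

This is exactly the range in which $\hat f_N$ has the better rate.

*Remark 2.* The assumption $(x-d/dx)^rf\in L_2$ of [11] implies $\sum k^rb_k^2<\infty$. The right side of (14) is then $O(N^p/n+N^{p-r})$, so Walter's estimate also attains the rate proved there. The advantage of $\hat f_N$ described in Theorem 3 comes from densities with heavier tails.

## V. Termwise Estimates

Call an estimate *termwise* if it has the form $f_\eta=\sum_k\eta_k(\hat a_k)h_k$. The $\eta_k$ are arbitrary Borel functions and may depend on $n,p,r,s,L$. This class contains $\hat f_N$ with nonrandom $N$, every linear summation of the series $\sum\hat a_kh_k$, and thresholding at nonrandom levels.

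Term-by-term selection goes back to Kronmal and Tarter [14], and our upper bound follows the thresholding argument used for wavelets in [9]. Cai [5] showed that termwise rules pay a logarithmic price for adaptation in the Gaussian sequence model. Here they lose a power of $n$ even when the class is known.

Let $0<s<r+1/2$, and put

$$\tau=\min\Big\{\frac{2s+2}{2r+3},\frac{2s+1}{2r}\Big\},\qquad \nu=\max\Big\{\frac{2p+1}\tau,\ 2+\frac{2p-1}\sigma,\ \frac{2p}\sigma-1\Big\},$$

$$\rho=\frac{2(r-p)}{2(r-p)+\nu}.$$

Define the thresholded estimate

$$\bar f=\sum_{k\ge0}\hat a_k1\{|\hat a_k|>2t_k\}h_k,\qquad t_k=\|h_k^{(p)}\|_\infty\Big(\frac{2(p+3)\log(n\lambda_k)}n\Big)^{1/2}.$$

It does not depend on $r,s,L$. The sum is finite because $|\hat a_k|\le\|h_k^{(p)}\|_\infty$.

**Theorem 4.** *Let $r>p\ge1$ and $0<s<r+1/2$. For large $n$,*

$$cn^{-\rho}\le\inf_\eta\sup_{f\in\mathcal D}E\|f_\eta-f^{(p)}\|^2\le\sup_{f\in\mathcal D}E\|\bar f-f^{(p)}\|^2\le Cn^{-\rho}\log^2n.$$

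*Proof.* Put

$$\xi=n^{1/(2(r-p)+\nu)},\qquad T_1=\xi^{1/\tau},\qquad T_2=\xi^{1/\sigma}.$$

Since $\sigma<\tau<1$, we have $\xi\le T_1\le T_2$. Also $n^{-\rho}=\xi^{-2(r-p)}=\xi^\nu/n$. With $\Delta_i=\max\{\xi^2,T_i/\xi\}$, the definitions of $\tau,\sigma,\nu$ read

$$\xi^{2r+1}\Delta_1=T_1^{2s+2},\qquad \xi^{2r+1}=T_2^{2s},\qquad \xi^\nu=\max\{T_1^{2p+1},\ \Delta_2T_2^{2p-1}\}.\tag{15}$$

*Upper bound.* By Hoeffding's inequality, $|\hat a_k-a_k|\le t_k$ except with probability at most $2(n\lambda_k)^{-p-3}$. When this inequality holds, the error in the $k$th coefficient of $\bar f$ is at most $\min\{|a_k|,3t_k\}$. In any case it is at most $2\|h_k^{(p)}\|_\infty$. By Lemma 1(a),

$$E\|\bar f-f^{(p)}\|^2\le\frac Cn+\sum_{\lambda_k\ge T_2^2}a_k^2+C\log n\sum_{\lambda_k<T_2^2}\min\{a_k^2,\lambda_k^{p-1/2}/n\}.$$

The first sum is at most $Cn^{-\rho}$ by Lemma 2(a). In the second, the indices with $\lambda_k<T_1^2$ contribute at most $CT_1^{2p+1}/n\le Cn^{-\rho}$.

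Cover the remaining indices by $O(\log n)$ blocks $T^2\le\lambda_k<4T^2$ with $T_1\le T\le T_2$. Use Lemma 2(c) with $j=p$ and the inequality $\min\{(u+v)^2,w\}\le2u^2+2|v|w^{1/2}$. Each block contributes at most $Cn^{-\rho}+CG(T)^{1/2}$, where

$$G(T)=n^{-1}T^{2p-1-2s}\xi^{2p+1}\max\{\xi^2,T/\xi\}.$$

As the maximum of two power functions, $G$ is largest at an endpoint of $[T_1,T_2]$. By (15), both $G(T_1)$ and $G(T_2)$ are at most $n^{-2\rho}$. This proves the upper bound.

*Lower bound.* We place bumps far from the origin, each spread over so many coefficients that no single $\hat a_k$ detects it reliably.

If $\xi^\nu=T_1^{2p+1}$, take $T=T_1$ and $K=\lfloor T^2/(5C_0\Delta)\rfloor$. Otherwise take $T=T_2$ and $K=1$. In both cases $T^2/\Delta\to\infty$, and (15) gives

$$K\le\xi^{2r+1}T^{-2s},\qquad K\Delta T^{2p-1}\asymp\xi^\nu.\tag{16}$$

Put $y_j=(2T^2+5C_0\Delta j)^{1/2}$ for $1\le j\le K$. For large $n$, the windows $W(y_j)$ are disjoint and lie in the block $T^2\le\lambda_k<4T^2$. The supports of the $\psi_{y_j}$ are also disjoint, since $y_{j+1}-y_j\ge5C_0\Delta/(4T)>2/\xi$.

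For $\theta\in\{0,1\}^K$ let $f_\theta$ be the density in (12) with

$$g=m\sum_j\theta_j\psi_{y_j},\qquad m=\varepsilon K^{-1/2}\xi^{-r-1/2}.$$

Here $\|g^{(r)}\|\le C\varepsilon$ and, by (16), $\int g\le\varepsilon T^{-s}$. Thus $f_\theta\in\mathcal D$ and $f_\theta\ge f_0/2$ for a small fixed $\varepsilon$.

For $k\in W(y_j)$, changing $\theta_j$ from $0$ to $1$ changes $a_k$ by $\delta_{jk}=m\langle\psi_{y_j}^{(p)},h_k\rangle$. The window property gives

$$\sum_j\sum_{k\in W(y_j)}\delta_{jk}^2\ge cKm^2\xi^{2p+1}\ge cn^{-\rho}.\tag{17}$$

On the other hand, for $k\in W(y_j)$,

$$\delta_{jk}^2\le Cm^2\xi^{2p+1}/\Delta\le CT^{2p-1}/n.\tag{18}$$

The second inequality follows from (16). If $\xi^3\le T$, the first is (10). If $\xi^3>T$, then $\Delta=\xi^2$ and $w_k\le C\xi$ on the support of $\psi_{y_j}$. One integration by parts and Lemma 1(a) then give $|\delta_{jk}|\le Cm\xi^{p-1/2}$, as required.

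Fix $j$, $k\in W(y_j)$, and two vectors $\theta,\theta'$ differing only in coordinate $j$. We claim that the corresponding laws $P,P'$ of $\hat a_k$ satisfy

$$\int\min\{dP,dP'\}\ge c.\tag{19}$$

Let $Y_i=(-1)^p\lambda_k^{1/4-p/2}h_k^{(p)}(X_i)$. We use Doeblin's splitting. By Lemma 1, under either density we may write

$$Y_i=I_iU_i+(1-I_i)Z_i,$$

with all variables on the right independent. Here $U_i$ is uniform on $[-1/2,1/2]$, $I_i$ is Bernoulli with a fixed mean $q\in(0,1)$, and $|Z_i|\le C$.

The variable $B=n^{-1/2}\sum_i\{(1-I_i)Z_i-EY_i\}$ is centred and has bounded variance. Hence, for large $n$, with probability at least $1/2$ we have $|B|\le C$ and $\sum I_i\ge qn/2$. Condition on such values of the $I_i$ and $Z_i$. Then

$$n^{-1/2}\sum_i(Y_i-EY_i)=B+n^{-1/2}\sum_{i:I_i=1}U_i.$$

Densities of standardized sums of uniform variables converge uniformly to the normal density [10, Section XV.5]. Consequently, for every fixed $R$ and all large $n$, the density of the left side is bounded below on $[-R,R]$, uniformly in $k$ and $\theta$. By (18), the two values of $n^{1/2}EY_1$ differ by at most a constant. The two densities of $n^{-1/2}\sum Y_i$ are therefore bounded below on a common interval of length one. This proves (19).

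It follows that, for every Borel function $\eta_k$,

$$E_\theta(\eta_k(\hat a_k)-a_k(\theta))^2+E_{\theta'}(\eta_k(\hat a_k)-a_k(\theta'))^2\ge c\,\delta_{jk}^2.$$

Average over $\theta$, as in Assouad's method [2], and sum over the disjoint windows. By (17), the average error of $f_\eta$ is at least $cn^{-\rho}$. ∎

Since $\sigma<\tau<1$, we have $2p+1<\nu<(2p+1)/\sigma$. Equivalently,

$$\frac{2\alpha}{2\alpha+2p+1}<\rho<\frac{2(r-p)}{2r+1}.$$

For every $0<s<r+1/2$, thresholding therefore improves the maximal error of the Greblicki–Pawlak estimate by a power of $n$. No termwise estimate improves it by a further power, and none reaches the kernel rate.
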